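# Bit Complexity of Circulant Binary Embeddings via Revealing Frequencies in Stages

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary embeddings compress unit vectors into bit strings whose Hamming distances approximate angles. The circulant binary embedding does this with one random sign flip and one random convolution, in time $O(n\log n)$. In experiments it is about as accurate as a dense Gaussian projection, but existing guarantees assume well-spread data, restrict the number of points, or modify the embedding. We determine its worst-case bit complexity. For $N$ arbitrary points in $\mathbb R^n$ and accuracy $\varepsilon$, the answer is $k_0=\varepsilon^{-2}\log N\,\log\min\{n,N\}$, up to a factor polylogarithmic in $k_0$. The upper bound holds for every choice of retained outputs. The lower bound holds for the standard choice of consecutive outputs, which is therefore provably worse than a dense projection. Retaining random outputs instead gives the optimal $O(\varepsilon^{-2}\log N)$ bits. The proof exposes the Fourier coefficients of the random filter in stages, so that after each stage the unexposed part of every data point is flat relative to its own norm.

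## 1 Introduction

Binary codes are widely used for storing and searching high-dimensional data. The classical construction records the signs of $k$ independent Gaussian projections [Cha02]. Two unit vectors disagree in a bit with probability equal to their angle divided by $\pi$. Hence $k=O(\varepsilon^{-2}\log N)$ bits preserve all normalized angles among $N$ points to within $\varepsilon$. In high dimension, no data-oblivious method does better [YCP15]. The drawback is that the projection costs $kn$ in time and memory.

Yu, Kumar, Gong and Chang [YKGC14] proposed to flip the signs of the coordinates at random, convolve with a single Gaussian vector, and keep the signs of the first $k$ outputs. They observed almost no loss in accuracy, although the bits are now dependent.

Whether this holds for every data set has remained open. The analysis in [YBKGC18] gives roughly $\varepsilon^{-2}\log^2N$ bits, for vectors with small entries. Oymak [Oym16] obtains $\varepsilon^{-3}\log N$ bits for a variant of the embedding when $\log N\lesssim n^{1/3}$. Dirksen and Stollenwerk [DS18] remove the assumption of small entries from bounds on the variance.

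In this paper we answer the question for all data sets and all sizes:

*A circulant embedding needs a factor $\log\min\{n,N\}$ more bits than a dense one, up to powers of $\log k$.*

The loss is caused by the choice of outputs:

*With randomly chosen outputs, a circulant embedding is optimal up to a constant.*

### 1.1 Contributions and overview of results

- We prove that for every set of $k$ outputs and every set of $N$ unit vectors, the distortion is with high probability at most
$$
C(\log k)^7\sqrt{\frac{\log N\,\log\min\{n,N\}}{k}}.
$$
The bound remains informative for $\log N$ as large as $n/\operatorname{polylog}n$.
- For consecutive outputs we construct a data set that matches this bound up to a power of $\log k$.
- For random outputs we obtain distortion $C\sqrt{\log N/k}$. The embedding runs in time $O(n\log n+k\operatorname{polylog}k)$.
- The upper bounds follow from a uniform Dvoretzky–Kiefer–Wolfowitz inequality for the outputs of one random convolution. It attains the rate $k^{-1/2}$, up to logarithms, for discontinuous test functions and strongly correlated outputs.

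## 2 Circulant binary embeddings

Throughout, $2\le k\le n$, $N\ge2$, and $\ell=\lceil\log_2k\rceil$. The letters $c,C$ denote positive numerical constants that may change from line to line, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

### 2.1 The embedding

Let $g\sim\mathcal N(0,I_n)$, and let $D$ be an independent diagonal matrix of independent uniform signs. For a set of outputs $\Omega\subset\mathbb Z_n$ with $|\Omega|=k$, put
$$
h_i(x)=\sum_{j\in\mathbb Z_n}g_{i-j}x_j,\qquad h(x)=(h_i(x))_{i\in\Omega}.
$$
The embedding is $x\mapsto\operatorname{sign}h(Dx)$. Its distortion on a set $\mathcal D$ of unit vectors is
$$
\operatorname{dist}(\mathcal D)=\max_{x,y\in\mathcal D}\left|\frac1k\sum_{i\in\Omega}\mathbf 1\{\operatorname{sign}h_i(Dx)\ne\operatorname{sign}h_i(Dy)\}-\frac{\arccos\langle x,y\rangle}{\pi}\right|.
$$

### 2.2 The role of the spectrum

Write $\hat x(\omega)=\sum_jx_je^{-2\pi\mathrm i j\omega/n}$, so that $\frac1n\sum_\omega|\hat x(\omega)|^2=\|x\|_2^2$. A *band* is a set $E\subset\mathbb Z_n$ with $E=-E$. We denote by $x_E$ the real vector with Fourier transform $\hat x\mathbf 1_E$. The vector $h(x_E)$ depends on $g$ only through $g_E$, and the projections of $g$ onto disjoint bands are independent.

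The dependence between outputs is governed by the strongest frequencies of $x$.

**Definition 1 (Peak norm).**
$$
\|x\|_*^2=\max\Big\{\frac1n\sum_\omega w(\omega)|\hat x(\omega)|^2:\ 0\le w\le k,\ \ \frac1n\sum_\omega w(\omega)\le1\Big\}.
$$

This is a norm, and it satisfies
$$
\|x_E\|_*\le\|x\|_*\le\|\hat x\|_\infty,\qquad \|x_E\|_2^2\le\max\{|E|/n,\,1/k\}\,\|x\|_*^2.\tag{1}
$$
For the last inequality, take $w$ proportional to $\mathbf 1_E$. Moreover,
$$
\operatorname{Cov}(h_i(x),h_i(y))=\langle x,y\rangle,\qquad \operatorname{Cov}h(x)\preceq\|x\|_*^2\,I.\tag{2}
$$
Indeed, for a unit vector $a$ supported on $\Omega$, the variance of $\sum_ia_ih_i(x)$ is $\frac1n\sum_\omega|\hat a(\omega)|^2|\hat x(\omega)|^2$, and $w=|\hat a|^2$ is admissible in Definition 1.

## 3 Warmup: Small data sets

When $N$ is small, the random signs flatten all data points at once and a union bound suffices. The argument uses two lemmas that we also need later.

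**Lemma 1 (Decoupling).** *Let $Y_1,\dots,Y_k$ be centered, jointly Gaussian vectors whose joint covariance is $\preceq\lambda\operatorname{diag}(\operatorname{Cov}Y_1,\dots,\operatorname{Cov}Y_k)$. Then for all measurable $f_i$,*
$$
\Big\|\sum_i\big(f_i(Y_i)-\mathbb Ef_i(Y_i)\big)\Big\|_{\psi_2}^2\le C\lambda\sum_i\|f_i(Y_i)\|_{\psi_2}^2.
$$

*Proof.* Under this covariance condition, [CDP15, Theorem 1] states that $\mathbb E\prod_iF_i(Y_i)\le\prod_i(\mathbb EF_i(Y_i)^\lambda)^{1/\lambda}$ for all nonnegative measurable $F_i$. With $F_i=\exp(\theta(f_i-\mathbb Ef_i))$, the right side is at most $\exp(C\lambda\theta^2\sum_i\|f_i(Y_i)\|_{\psi_2}^2)$. ∎

**Lemma 2 (Flattening).** *Let $x$ be a unit vector and $p\ge\max\{2,\log k\}$. With probability at least $1-e^{-p}$,*
$$
\|Dx\|_*\le e\Big(\frac1n\sum_\omega|\widehat{Dx}(\omega)|^p\Big)^{1/p}\le C\sqrt p.
$$

*Proof.* Hölder's inequality gives the first bound with the factor $k^{1/p}\le e$. Khintchine's inequality gives $\mathbb E|\widehat{Dx}(\omega)|^p\le(C\sqrt p)^p$, and Markov's inequality gives the second bound. ∎

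**Proposition 1.** *For every $\Omega$ and every set $\mathcal D$ of $N$ unit vectors, with probability at least $1-1/N$,*
$$
\operatorname{dist}(\mathcal D)\le C\sqrt{\log N\,\log(kN)/k}.
$$

*Proof.* For each pair of data points choose orthonormal vectors $e,f$ whose span contains the pair. Apply Lemma 2 with $p=5\log(kN)$. With probability at least $1-1/(2N)$, all the vectors $De,Df$ have squared peak norm at most $C\log(kN)$.

Condition on such a $D$. By (2), the vectors $Y_i=(h_i(De),h_i(Df))$ are standard Gaussian in $\mathbb R^2$ and satisfy Lemma 1 with $\lambda=C\log(kN)$. The $i$th disagreement indicator is a function of $Y_i$. A union bound over pairs finishes the proof. ∎

This argument cannot go below $\log^2N$ bits. If $\mathcal D$ consists of all normalized sign patterns on $m=\log_2N$ consecutive coordinates, then for every $D$ some $Dx$ is constant on them. Its outputs are correlated over $m$ positions. The union bound treats all $N$ points as if they were this bad, and it is vacuous once $\log N\ge\sqrt n$.

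## 4 Distortion on arbitrary data sets

Our main result replaces one factor $\log N$ by $\log n$.

**Theorem 1 (Upper bound).** *For every $\Omega$ of size $k$ and every set $\mathcal D$ of $N$ unit vectors in $\mathbb R^n$, with probability at least $1-1/k$,*
$$
\operatorname{dist}(\mathcal D)\le C(\log k)^7\sqrt{\frac{\log N\,\log\min\{n,N\}}{k}}.
$$

Thus distortion $\varepsilon\le1/2$ is achieved once $k\ge Ck_0\log^{14}k_0$, where $k_0=\varepsilon^{-2}\log N\log\min\{n,N\}$. The overhead is polynomial in $\log\log N$ and $\log(1/\varepsilon)$. The next result shows that every factor in $k_0$ is needed.

**Theorem 2 (Lower bound).** *Let $\Omega=\{0,\dots,k-1\}$, and let $k$, $N$ and $n/k$ exceed a sufficiently large constant. There is a set $\mathcal D$ of at most $N$ unit vectors such that, with probability at least $0.99$,*
$$
\operatorname{dist}(\mathcal D)\ge c\min\left\{1,\sqrt{\frac{\log N\,\log\min\{n/k,N\}}{k}}\right\}.
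$$

Since $\log n=\log(n/k)+\log k$, the two theorems agree up to a power of $\log k$. We do not determine this power. For $k\le N\le n/k$ there is no gap: by Proposition 1 and Theorem 2, the worst-case distortion is of order $\min\{1,\log N/\sqrt k\}$.

We now outline the proof of Theorem 1, which is given in the appendix. A vector whose outputs have correlation length $u^2$ yields only about $k/u^2$ independent samples. However, the part of the vector responsible for this correlation can be described with a factor $u^2$ fewer bits than the vector itself. We therefore expose $g$ band by band, starting where the data point is strongest. At each stage the loss in concentration is offset by the saving in the union bound.

The main obstacle is the discontinuity of the sign. Averaging over the unexposed frequencies smooths the sign only at the scale $r$ of the unexposed part, which may be tiny. Lipschitz concentration then loses powers of $1/r$, and with them the exponent $\varepsilon^{-2}$. We avoid this loss in two steps. We choose bands so that the unexposed part is flat *relative to $r$* (Lemma 5). We then prove an increment bound that does not depend on $r$, by moving some of the smoothing noise into the variables of Lemma 1 (Lemma 6).

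### 4.1 Random outputs

Theorem 1 with $\Omega=\mathbb Z_n$ shows that the full $n$-bit code is accurate. Subsampling this code removes the extra logarithm.

**Theorem 3.** *Let $n\ge k\log^{15}k$, and let $\Omega$ be a uniformly random $k$-subset, independent of $g$ and $D$. For every set $\mathcal D$ of $N$ unit vectors, with probability at least $1-1/n-1/N$,*
$$
\operatorname{dist}(\mathcal D)\le C\sqrt{\log N/k}.
$$

The condition on $n$ can always be met by padding the data with zeros. Hence $k=O(\varepsilon^{-2}\log N)$ bits suffice for all parameter values, with embedding time $O(n\log n+k\log^{16}k)$.

## 5 Related literature

The circulant embedding was introduced in [YKGC14] and analyzed in [YBKGC18, Oym16, DS18]. Yi, Caramanis and Price [YCP15] proposed a two-stage embedding with the optimal number of bits, decoded by a median of blockwise Hamming distances. A gap in its analysis was largely repaired in [DS18]. Its running time is $O(n\log n)$ only for $\log N$ below roughly $\sqrt n$. Dirksen, Mendelson and Stollenwerk [DMS24] obtain fast, near-optimal codes for Euclidean distances from a double circulant matrix followed by random thresholds. The thresholds smooth the sign function, so the obstacle described above does not arise there.

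Without the sign, circulant matrices are well understood. Vybíral [Vyb11] used Fourier flatness to obtain Johnson–Lindenstrauss embeddings of dimension $\varepsilon^{-2}\log^2N$, and Proposition 1 is a binary analogue. The results of [KMR14, KW11] give dimension $\varepsilon^{-2}\log N\operatorname{polylog}n$, by methods specific to quadratic forms. For signs of circulant measurements, [DJR20] proves recovery guarantees in a regime of small sparsity.

The closest technique is that of Cherapanamjeri and Nelson [CN22]. They prove uniform concentration for Lipschitz functions averaged over all outputs of several randomized Hadamard transforms. The idea of conditioning successively on groups of Gaussian variables, ordered by the size of their coefficients, is theirs. Their theorem does not cover subsampled outputs, does not adapt to the size of the data set, and does not give the sharp rate for discontinuous functions. Finally, our covering argument discards a small fraction of the frequencies, as is done in [HR16] for subsampled Fourier matrices.

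## Appendix A: A general result and proofs of the main theorems

We derive the upper bounds from a statement about the empirical distribution of $h(x)$. It involves no random signs and applies to any set with the following scale-invariant covering property.

**Definition 2.** Let $\gamma\ge1$. A finite set $\mathcal X$ of unit vectors is *$\gamma$-regular* if:

1. $\log|\mathcal X|\le\gamma^2$, and $\|x\|_*\le\gamma$ for all $x\in\mathcal X$.
2. For all $r,u>0$, every subset of Euclidean diameter at most $r$ can be partitioned into at most $\exp(\gamma^2/u^2)$ parts of $\|\cdot\|_*$-diameter at most $ur$.

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *If $\mathcal X$ is $\gamma$-regular, then with probability at least $1-1/(2k)$ over $g$,*
$$
\max_{x\in\mathcal X}\ \sup_{t\in\mathbb R}\Big|\frac1k\sum_{i\in\Omega}\mathbf 1\{h_i(x)\le t\}-\Phi(t)\Big|\le\frac{C\ell^{5/2}\gamma}{\sqrt k}.
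$$

Theorem 4 is proved in Appendix B. Two lemmas, proved in Appendix C, connect it to binary embeddings.

**Lemma 3 (Random signs give regularity).** *Let $\mathcal Z$ be a finite set of unit vectors, and suppose $2\log(k|\mathcal Z|)\le H\le k$. With probability at least $1-1/(2k)$, the set $D\mathcal Z$ is $\gamma$-regular with $\gamma^2=C\ell^2H\min\{H,\log n\}$.*

**Lemma 4 (From half-planes to sign products).** *Let $\mu_0$ be the standard Gaussian measure on $\mathbb R^2$ and $0<\eta\le1/2$. Suppose a probability measure $\mu$ differs from $\mu_0$ by at most $\eta$ on every half-plane. Then for all unit vectors $x,y\in\mathbb R^2$,*
$$
\Big|\int\operatorname{sign}\langle x,z\rangle\operatorname{sign}\langle y,z\rangle\,d(\mu-\mu_0)(z)\Big|\le C\eta\log^2(1/\eta).
$$

### A.1 Proof of Theorem 1

For each pair of data points choose orthonormal $e,f$ whose span contains the pair. Take $4k$ equally spaced points on the unit circle of this span, including $e$ and $f$. Let $\mathcal Z$ be the union of these sets, so that $|\mathcal Z|\le4kN^2$. Put $H=4\log(2kN)\le C\ell\log N$. If $H>k$, the claimed bound exceeds one and there is nothing to prove.

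Otherwise Lemma 3 applies and gives $\gamma\le C\ell^2\sqrt{\log N\log\min\{n,N\}}$. Apply Theorem 4 conditionally on $D$. With total probability at least $1-1/k$, the empirical distribution function of every $h(Dz)$, $z\in\mathcal Z$, is uniformly within
$$
\eta=C\ell^{9/2}\sqrt{\log N\log\min\{n,N\}/k}\ \ge\ k^{-1/2}
$$
of $\Phi$.

Fix a pair, and let $\mu$ be the empirical measure of the points $(h_i(De),h_i(Df))$. The bounds for $e$ and $f$ show that $\mu$ puts mass at most $C\eta$ outside the disc of radius $2\sqrt k$. Every direction is within angle $\pi/(2k)$ of a grid direction, and on that disc the two projections differ by at most $\pi/\sqrt k$. So $\mu$ and $\mu_0$ differ by at most $C\eta$ on every half-plane.

If $C\eta>1/2$, the claim is trivial. Otherwise Lemma 4 bounds the distortion of the pair by $C\ell^2\eta$, because the indicator of a disagreement equals $(1-\text{product of the signs})/2$. ∎

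### A.2 Proof of Theorem 2

**The data set.** Put
$$
M=\big\lfloor\min\{n/(4k),\sqrt N,e^k\}\big\rfloor,\qquad m=\min\big\{\lfloor\tfrac12\log_2N\rfloor-1,\ \lfloor k/\log M\rfloor\big\},\qquad\alpha^2=\frac{m\log M}{k}.
$$
By assumption $M$ exceeds a large constant. Also $1\le m\le k/2$, $\alpha\le1$, and $\alpha$ is at least a constant multiple of the minimum in the theorem.

For each $q\in\{0,4k,\dots,4k(M-1)\}$, include in $\mathcal D$ all vectors with entries $\pm m^{-1/2}$ on $[q,q+m)$ and zero elsewhere. Do the same for $[q+m,q+2m)$. Then $|\mathcal D|\le2M2^m\le N$, and $D\mathcal D=\mathcal D$ for every $D$.

Hence $D\mathcal D$ contains the two nonnegative vectors $x_q,y_q$ supported on these intervals. They are orthogonal. If $T_q$ is the fraction of $i\in\Omega$ at which $h_i(x_q)$ and $h_i(y_q)$ differ in sign, then $\operatorname{dist}(\mathcal D)\ge\max_q|T_q-1/2|$. The $T_q$ depend on disjoint coordinates of $g$, so they are independent and identically distributed.

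**A change of measure.** Fix $q$, and relabel $g$ so that the two outputs at position $i$ are the normalized sums over the two halves of the window $[i,i+2m)$. Cover all windows by the blocks $[0,4m),[4m,8m),\dots$. At most $k/m$ blocks are needed. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each block. On these coordinates, compare $P=\mathcal N(0,I)$ with $Q=\mathcal N(0,I+\alpha\Pi)$. We have
$$
\mathrm{KL}(Q\|P)=\tfrac12\operatorname{rank}(\Pi)\,(\alpha-\log(1+\alpha))\le\frac{k\alpha^2}{4m}=\frac{\log M}{4}.
$$

Under $Q$, the two outputs at any position have nonnegative covariance and variances at most $2$. At least half of the windows lie inside one block, and for these the covariance is $\alpha/4$. Centered Gaussians with correlation $\rho\ge0$ differ in sign with probability at most $1/2-\rho/\pi$. Therefore
$$
\mathbb E_QT_q\le\frac12-\frac{\alpha}{16\pi}.
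$$

Positions at distance at least $6m$ touch no common block, so $\operatorname{Var}_QT_q\le3m/k=3\alpha^2/\log M$. By Chebyshev's inequality, the event $A=\{T_q\le1/2-\alpha/(32\pi)\}$ has $Q(A)\ge1/2$. The data processing inequality gives $Q(A)\log(1/P(A))\le\mathrm{KL}(Q\|P)+\log2$, and so $P(A)\ge M^{-1/2}/4$. The event therefore occurs for some $q$ with probability at least $1-e^{-\sqrt M/4}\ge0.99$. ∎

### A.3 Proof of Theorem 3

By Theorem 1 with all $n$ outputs, with probability at least $1-1/n$ the full code has distortion at most $C\sqrt{\log N\log^{15}n/n}$. The assumption on $n$ makes this at most $C\sqrt{\log N/k}$. Condition on $g$ and $D$. By Hoeffding's inequality for sampling without replacement and a union bound, with probability at least $1-1/N$ subsampling changes every normalized Hamming distance by at most $C\sqrt{\log N/k}$. ∎

## Appendix B: Revealing frequencies in stages (proof of Theorem 4)

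We may assume $\gamma\le\sqrt k$. Put $\sigma=1/k$ and fix $t\in\mathbb R$. For a band $E$ define
$$
s(x,E)=\sqrt{\|x_{E^c}\|_2^2+\sigma^2},\qquad F(x,E)=\frac1k\sum_{i\in\Omega}\Phi\Big(\frac{t-h_i(x_E)}{s(x,E)}\Big).
$$
If $\zeta$ is an independent standard Gaussian vector, then
$$
F(x,E)=\mathbb E\Big[\frac1k\sum_{i\in\Omega}\mathbf 1\{h_i(x)+\sigma\zeta_i\le t\}\ \Big|\ g_E\Big].\tag{3}
$$
Thus $F(x,E)$ is a martingale along any increasing sequence of bands. It starts at $F(x,\emptyset)=\Phi(t/\sqrt{1+\sigma^2})$. It ends at $F(x,\mathbb Z_n)$, a slightly smoothed empirical distribution function.

### B.1 Choice of the bands

Let $J=\lfloor\log_2\gamma\rfloor\le\ell$, $u_j=2^{-j}\gamma$, and $K=\sqrt{2\ell}$. Note that $1\le u_J<2$.

**Lemma 5.** *There are successively finer partitions $\mathcal P_0=\{\mathcal X\},\mathcal P_1,\dots,\mathcal P_J$ of $\mathcal X$, with $\log|\mathcal P_j|\le66\,\ell^24^j$. Each cell $\mathcal S\in\mathcal P_j$ carries a band $E$ and a scale $r$. The band is empty for $j=0$ and contains the band of the parent cell for $j\ge1$. Moreover:*

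- *(a) $\mathcal S$ has Euclidean diameter at most $4r$. For $j\ge1$, it has $\|\cdot\|_*$-diameter at most $u_jr/K$.*
- *(b) Every $x\in\mathcal S$ satisfies $r/2<s(x,E)\le2r$ and $\|x_{E^c}\|_*\le4u_j\,s(x,E)$.*
- *(c) Every $\delta\in\mathbb R^n$ satisfies $\|\delta_E\|_2\le(K/u_j)\|\delta\|_*$.*

*Proof.* Call a triple $(\mathcal S,E,r)$ *admissible* if $r\ge\sigma$, the set $\mathcal S$ has Euclidean diameter at most $4r$, and $\|x_{E^c}\|_2\le r$ for all $x\in\mathcal S$. The triple $(\mathcal X,\emptyset,1)$ is admissible and satisfies (a)–(c) for $j=0$.

To construct level $j$, write $u=u_j$ and apply the following *round* to every triple of level $j-1$.

1. Partition $\mathcal S$ into parts of $\|\cdot\|_*$-diameter at most $ur/K$. By regularity, $\exp(16K^2\gamma^2/u^2)=\exp(32\ell4^j)$ parts suffice.
2. In each part choose a point $x^\circ$, and give the part the band
$$
E^+=E\cup\{\omega\notin E:|\widehat{x^\circ}(\omega)|>ur\}.
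$$
3. Split each part in two. The points with $s(x,E^+)>r/2$ form a cell of $\mathcal P_j$, with band $E^+$ and scale $r$. The remaining points, if any, enter a new round at level $j$, with band $E^+$ and scale $r/2$.

We verify by induction on the rounds that all triples are admissible.

The scale is halved only when $\sigma\le s(x,E^+)\le r/2$. So it stays at least $\sigma$ and is halved at most $\ell$ times. Each round either completes a level or halves the scale. Hence any point takes part in at most $J+\ell\le2\ell$ rounds.

Since $\|x^\circ_{E^c}\|_2\le r$, step 2 adds at most $n/u^2$ frequencies. Rounds at earlier levels add at most this many as well. Thus $|E^+|/n\le K^2/u^2$. As $1/k\le1/u^2$, inequality (1) gives (c) for $E^+$.

For every $x$ in a part, (1) gives
$$
\|x_{(E^+)^c}\|_*\le\|x^\circ_{(E^+)^c}\|_*+\|x-x^\circ\|_*\le2ur.
$$
Also $s(x,E^+)^2\le r^2+\sigma^2\le2r^2$. So a completed cell is admissible and satisfies (a) and (b).

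If $x,x'$ are among the remaining points of a part, their components outside $E^+$ have norm at most $r/2$. By (c), $\|(x-x')_{E^+}\|_2\le r$. So $\|x-x'\|_2\le2r=4(r/2)$, and the new triple is admissible.

Finally, up to level $j$ the rounds form a tree of depth at most $2\ell$ and branching at most $2\exp(32\ell4^j)$. This gives the bound on $|\mathcal P_j|$. ∎

The construction does not depend on $g$.

### B.2 Increments of one stage

**Lemma 6.** *Let $E^-\subset E$ be bands, let $u\ge1$, and put $\Delta(x)=F(x,E)-F(x,E^-)$. Call $x$ flat if $\|x_{(E^-)^c}\|_*\le8u\,s(x,E^-)$.*

*(i) If $x$ is flat, then $\|\Delta(x)\|_{\psi_2}\le Cu/\sqrt k$.*

*(ii) Let $x,x'$ be flat, and put $\delta=x'-x$ and $s=s(x,E)$. Suppose that for some $\rho>0$,*
$$
\|\delta_E\|_2\le\rho s,\qquad\|\delta\|_*\le\rho us,\qquad|s(x',E)-s|\le\rho s.
$$
*Then $\|\Delta(x)-\Delta(x')\|_{\psi_2}\le C\rho u/\sqrt k$.*

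*Proof.* (i) The vector $h(x_{(E^-)^c})+\sigma\zeta$ is independent of $g_{E^-}$. Its coordinates have variance $s(x,E^-)^2$, and by (2) its covariance is $\preceq65u^2s(x,E^-)^2I$. Apply Lemma 1 conditionally on $g_{E^-}$ to the average of indicators in (3). That average differs from $F(x,E^-)$ by a variable of $\psi_2$-norm at most $Cu/\sqrt k$. The conditional expectation of this variable given $g_E$ is $\Delta(x)$, so Jensen's inequality gives the claim.

(ii) By (i) we may assume $\rho\le1/4$.

**Step I: Splitting the smoothing noise.** Let $G=E\setminus E^-$, and let $\zeta,\zeta'$ be independent standard Gaussian vectors. Put
$$
b=h(x_{E^-}),\qquad\beta=h(\delta_{E^-}),\qquad Z=h(x_G)+\tfrac s2\zeta,\qquad W=h(\delta_G)+\rho s\zeta'.
$$
The pair $(Z,W)$ is independent of $g_{E^-}$, which determines $b$ and $\beta$. Define
$$
v^2=\tfrac34s^2,\qquad\tilde v^2=s(x',E)^2-\tfrac14s^2-\rho^2s^2.
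$$
Then $v,\tilde v\ge s/2$ and $|v-\tilde v|\le2\rho s$. Let
$$
f_i(z,w)=\Phi\Big(\frac{t-b_i-z}{v}\Big)-\Phi\Big(\frac{t-b_i-\beta_i-z-w}{\tilde v}\Big),\qquad S=\frac1k\sum_{i\in\Omega}f_i(Z_i,W_i).
$$

Averaging over $\zeta,\zeta'$ restores the variances $s^2$ and $s(x',E)^2$. Hence $\mathbb E[S\mid g]=F(x,E)-F(x',E)$. By Jensen's inequality, for all $p\ge1$,
$$
\|\Delta(x)-\Delta(x')\|_{L^p}\le\big\|S-\mathbb E[S\mid g_{E^-}]\big\|_{L^p}.\tag{4}
$$
Both partial derivatives of $(a,v)\mapsto\Phi(a/v)$ are bounded in absolute value by $1/v$. Therefore
$$
|f_i(z,w)|\le C\big(\rho+|\beta_i|/s+|w|/s\big).\tag{5}
$$

**Step II: Verifying the covariance condition.** Since $s(x,E^-)^2=\|x_G\|_2^2+s^2$, we have
$$
\operatorname{Var}Z_i=\|x_G\|_2^2+s^2/4\ge s(x,E^-)^2/4.
$$
Flatness and (2) then give $\operatorname{Cov}Z\preceq Cu^2(\operatorname{Var}Z_i)I$. Similarly,
$$
\rho^2s^2\le\operatorname{Var}W_i\le2\rho^2s^2,\qquad\operatorname{Cov}W\preceq2u^2\rho^2s^2I.
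$$
These variances do not depend on $i$.

At least half of the variance of $W_i$ comes from $\zeta'_i$. So the correlation of $Z_i$ and $W_i$ is at most $1/\sqrt2$ in absolute value, and the covariance of $(Z_i,W_i)$ is at least $(1-1/\sqrt2)$ times its diagonal. The joint covariance of $(Z,W)$ is $\preceq2\operatorname{diag}(\operatorname{Cov}Z,\operatorname{Cov}W)$. Together, these facts show that $Y_i=(Z_i,W_i)$ satisfy Lemma 1 with $\lambda=Cu^2$.

**Step III: Moments.** Put $a=u\sqrt{p/k}$. Gaussian concentration gives, for every centered Gaussian vector $Y$,
$$
\big\|\,\|Y\|_2\big\|_{L^p}\le(\operatorname{tr}\operatorname{Cov}Y)^{1/2}+C\sqrt p\,\|\operatorname{Cov}Y\|^{1/2}.
$$
Applying this to $\beta$ and $W$ yields
$$
\Big\|\frac{\|\beta\|_2+\|W\|_2}{s\sqrt k}\Big\|_{L^p}\le C\rho(1+a).\tag{6}
$$

Suppose $a\le1$. Given $g_{E^-}$, inequality (5) shows that $\|f_i(Z_i,W_i)\|_{\psi_2}\le C(\rho+|\beta_i|/s)$. By Lemma 1, the conditional $L^p$-norm of $S-\mathbb E[S\mid g_{E^-}]$ is at most
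$$
Ca\Big(\rho+\frac{\|\beta\|_2}{s\sqrt k}\Big).
$$
With (6), the right side of (4) is at most $C\rho a(1+a)\le C\rho a$.

Suppose $a>1$. Then (5) and (6) bound the right side of (4) by $2\|S\|_{L^p}\le C\rho(1+a)\le C\rho a$.

So the $L^p$-norm is at most $C\rho u\sqrt{p/k}$ for every $p\ge1$, which is the claim. ∎

### B.3 Concluding the proof of Theorem 4

Let $E_j(x)$ be the band of the cell of $\mathcal P_j$ that contains $x$. Put $E_{J+1}(x)=\mathbb Z_n$ and $\Delta_j(x)=F(x,E_j(x))-F(x,E_{j-1}(x))$. Then
$$
F(x,\mathbb Z_n)-F(x,\emptyset)=\sum_{j=1}^{J+1}\Delta_j(x).\tag{7}
$$
We bound this sum simultaneously for the $k-1$ thresholds $t$ with $\Phi(t/\sqrt{1+\sigma^2})\in\{1/k,\dots,(k-1)/k\}$.

**Stages $1\le j\le J$.** Fix a cell $\mathcal S\in\mathcal P_j$ with band $E$ and scale $r$, and write $u=u_j$. By Lemma 5(b) for the parent cell, all its points are flat in the sense of Lemma 6. Equip $\mathcal S$ with the metric
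$$
d(x,x')=\frac{K\|x-x'\|_*}{ur}+\frac{|s(x,E)-s(x',E)|}{r}.
$$
Its diameter is at most $3$. By Lemma 5(b) and (c), Lemma 6(ii) applies with $\rho=2d(x,x')$. Hence
$$
\|\Delta_j(x)-\Delta_j(x')\|_{\psi_2}\le Cu\,d(x,x')/\sqrt k.
$$

To cover $\mathcal S$ at radius $\rho\le3$, use regularity for the first term of $d$ and a grid for the second. This gives
$$
\log N(\mathcal S,d,\rho)\le\min\{\gamma^2,\ CK^24^j/\rho^2\}.
$$
Splitting the integral at $\rho=1/u$ and using $\gamma/u=2^j$, we obtain
$$
\int_0^3\sqrt{\log N(\mathcal S,d,\rho)}\,d\rho\le2^j+CK2^j\log(3u)\le C\ell^{3/2}2^j.
$$

We use Dudley's tail bound [Ver18, Theorem 8.1.6]. If a process has increments of $\psi_2$-norm at most $A\,d(x,x')$, then with probability at least $1-2e^{-y^2}$ its oscillation is at most $CA(\int\sqrt{\log N}+y\operatorname{diam})$. Combine this with Lemma 6(i) at one point of the cell. With probability at least $1-4e^{-y^2}$,
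$$
\max_{x\in\mathcal S}|\Delta_j(x)|\le\frac{Cu}{\sqrt k}\big(\ell^{3/2}2^j+y\big).
$$
Take $y=C_1\ell2^j$ with a large constant $C_1$. A union bound over levels, cells and thresholds shows that, with probability at least $1-1/(4k)$, all these maxima are at most $C\ell^{3/2}\gamma/\sqrt k$.

**The last stage.** Since $u_J<2$, Lemma 6(i) applies to $\Delta_{J+1}(x)$ with $u=1$. There are at most $ke^{\gamma^2}$ pairs of a point and a threshold. So with probability at least $1-1/(4k)$, all $|\Delta_{J+1}(x)|$ are at most $C\sqrt{(\gamma^2+\ell)/k}$.

**Removing the grid and the smoothing.** On both events, (7) is at most $C\ell^{5/2}\gamma/\sqrt k$ in absolute value at every grid threshold. Both terms on its left side are monotone in $t$, so the bound extends to all $t$ at a cost of $1/k$. Finally, since $\sigma=1/k$, every real $h$ satisfies
$$
\Phi\Big(\frac{t-k^{-1/2}-h}{\sigma}\Big)-\Phi(-\sqrt k)\ \le\ \mathbf 1\{h\le t\}\ \le\ \Phi\Big(\frac{t+k^{-1/2}-h}{\sigma}\Big)+\Phi(-\sqrt k).
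$$
Also $|\Phi((t\pm k^{-1/2})/\sqrt{1+\sigma^2})-\Phi(t)|\le C/\sqrt k$. This proves Theorem 4. ∎

## Appendix C: Proofs of the auxiliary lemmas

### C.1 Proof of Lemma 3: Random signs give regularity

Let $\mathcal U$ consist of $\mathcal Z$ and all normalized differences of distinct points of $\mathcal Z$. Then $|\mathcal U|\le|\mathcal Z|^2\le e^H$. The main task is to show that
$$
\log N(D\mathcal U,\|\cdot\|_*,u)\le C\ell^2H\min\{H,\log n\}/u^2\qquad\text{for all }u>0.\tag{8}
$$

**Step 1: Easy ranges.** Apply Lemma 2 with $p=3H$. With probability at least $1-e^{-2H}$, its conclusion holds for all $x\in\mathcal U$. In particular $\|Dx\|_*\le B:=C\sqrt H$. For $u\ge2B$ one ball suffices, so assume $u<2B$.

The left side of (8) is always at most $H$. This proves (8) if $\log n\ge H$. It also proves (8) if $u\le C_2\sqrt{\log n}$, where $C_2$ is a large constant.

It remains to treat $\log n<H$ and $C_2\sqrt{\log n}<u<2B$. In this case $n^{1/p}\le e$, so Lemma 2 also gives $\|\widehat{Dx}\|_\infty\le B$.

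**Step 2: Fat-shattering dimension.** Let $\varphi_1,\dots,\varphi_{2n}\in[-1,1]^n$ be the real and imaginary parts of the rows of the Fourier matrix. View $x\in\mathcal U$ as the function $a\mapsto\langle Dx,\varphi_a\rangle$. For a set $R$ of $m$ indices, take independent signs $\epsilon_a$ and put
$$
V=\sum_{a\in R}\epsilon_a\varphi_a,\qquad\Psi_R(d)=\mathbb E_\epsilon\max_{x\in\mathcal U}\sum_jd_jx_jV_j\qquad(d\in\mathbb R^n).
$$
The function $\Psi_R$ is convex. It is $\sqrt m$-Lipschitz, because
$$
|\Psi_R(d)-\Psi_R(d')|\le\mathbb E_\epsilon\Big(\sum_j(d_j-d'_j)^2V_j^2\Big)^{1/2}\le\sqrt m\,\|d-d'\|_2.
$$

Now let $d$ be the diagonal of $D$. Two applications of the sub-Gaussian maximal inequality give
$$
\mathbb E\Psi_R(d)\le\sqrt{2H}\ \mathbb E\|V\|_\infty\le C\sqrt{mH\log n}.
$$
Talagrand's inequality [Ver18, Theorem 5.2.16] states that a convex $L$-Lipschitz function of independent signs exceeds its mean by $CLy$ with probability at most $2e^{-y^2}$. Take $y^2=m\log(4n)+2H$, and use a union bound over the at most $(2n)^m$ sets of each size $m\ge1$. With probability at least $1-2e^{-2H}$,
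$$
\Psi_R(d)\le C\big(\sqrt{mH\log n}+m\sqrt{\log n}\big)\qquad\text{for all }R.
$$

The set $R$ is *shattered with margin $w$* if there are levels $c_a$ such that every sign pattern $\epsilon$ admits $x\in\mathcal U$ with $\epsilon_a(\langle Dx,\varphi_a\rangle-c_a)\ge w$ for all $a\in R$. In that case $\Psi_R(d)\ge mw$. So for $w\ge C\sqrt{\log n}$, the largest size of such a set satisfies
$$
\operatorname{fat}(w)\le CH\log n/w^2.\tag{9}
$$

**Step 3: Covering.** Call a pair $x,x'\in\mathcal U$ *separated at $\omega$* if $|\widehat{Dx}(\omega)-\widehat{Dx'}(\omega)|>u/2$. There is a set $R_0$ of at most $\lceil3Hk^2\rceil$ frequencies with the following property: every pair that is separated on more than a fraction $k^{-2}$ of the frequencies is separated somewhere in $R_0$. Indeed, a uniform sample of this size fails with probability at most $e^{2H}e^{-3H}<1$.

We use the covering bound of [ABCH97]. A class of $[0,1]$-valued functions on $q$ points has, for $0<\tau<1$, a sup-norm cover of radius $\tau$ whose size has logarithm at most $C(1+\operatorname{fat}(\tau/4))\log^2(2q/\tau)$. Apply it, after rescaling from $[-B,B]$, to the real and imaginary parts on $R_0$, with radius $u/8$. By (9), $H\le k$ and $u<2B$, this partitions $\mathcal U$ into at most
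$$
\exp(C\ell^2H\log n/u^2)
$$
classes, within which no pair is separated on $R_0$.

A pair in one class is therefore separated on at most a fraction $k^{-2}$ of all frequencies. By Definition 1,
$$
\|Dx-Dx'\|_*^2\le u^2/4+k\cdot k^{-2}(2B)^2\le u^2,
$$
since $B^2\le Ck$ and $C_2$ is large. This proves (8). The total failure probability is at most $3e^{-2H}\le3k^{-4}\le1/(2k)$.

**Step 4: Regularity.** The first condition of Definition 2 follows from $\log|\mathcal Z|\le H$ and $B=C\sqrt H$. For the second, let $\mathcal S\subset D\mathcal Z$ have Euclidean diameter at most $r$. Its $\|\cdot\|_*$-diameter is at most $Br$, so one part suffices if $u\ge B$.

If $u<B$, fix $x^\circ\in\mathcal S$. Every point of $\mathcal S$ has the form $x^\circ+\tau w$ with $\tau\in[0,r]$ and $w\in D\mathcal U$. Approximate $w$ to within $u/4$ using (8), and approximate $\tau$ to within $ur/(4B)$ by a grid in $[0,r]$. This covers $\mathcal S$ by $\|\cdot\|_*$-balls of radius $ur/2$. The grid adds at most $\log(1+4B/u)\le CB^2/u^2$ to the logarithm of their number. So the second condition holds with the stated $\gamma$. ∎

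### C.2 Proof of Lemma 4: From half-planes to sign products

Expanding the logarithm on $(0,1)$ and using the symmetry $v\mapsto1/v$ gives
$$
\int_0^\infty\log\Big|\frac{1+v}{1-v}\Big|\frac{dv}{v}=4\sum_{j\ge0}\frac1{(2j+1)^2}=\frac{\pi^2}2.
$$
Hence, for nonzero real $a,b$,
$$
\operatorname{sign}(ab)=\frac2{\pi^2}\int_0^\infty\big(\log|a+\tau b|-\log|a-\tau b|\big)\frac{d\tau}{\tau}.\tag{10}
$$

We truncate this identity. Let $L(v)$ be the logarithm of $|v|$ after clipping $|v|$ to $[\eta^3,\eta^{-3}]$, and put
$$
\psi(a,b)=\frac2{\pi^2}\int_{\eta^3}^{\eta^{-3}}\big(L(a+\tau b)-L(a-\tau b)\big)\frac{d\tau}\tau.
$$
The integrand of (10) has the sign of $ab$. Clipping neither reverses this sign nor increases the magnitude. In particular $|\psi|\le1$.

Suppose $|a|,|b|\in[\eta,1/\eta]$, and substitute $v=\tau|b/a|$. The range of integration contains $[\eta,1/\eta]$, and on that interval no clipping occurs unless $|v-1|<\eta$. The remaining values of $v$ contribute at most $C\eta\log(1/\eta)$ to (10). So
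$$
|\psi(a,b)-\operatorname{sign}(ab)|\le C\eta\log(1/\eta).
$$

Now take $a=\langle x,z\rangle$ and $b=\langle y,z\rangle$. The set where $|a|$ or $|b|$ lies outside $[\eta,1/\eta]$ is a union of two strips and four half-planes. It has mass at most $C\eta$ under $\mu_0$, and hence under $\mu$. So replacing the sign product by $\psi$ changes the integral in the lemma by at most $C\eta\log(1/\eta)$.

The function $L$ has total variation $12\log(1/\eta)$, and $a\pm\tau b$ is linear in $z$. Integration by parts and the half-plane assumption give
$$
\Big|\int L(a\pm\tau b)\,d(\mu-\mu_0)\Big|\le12\,\eta\log(1/\eta).
$$
The measure $d\tau/\tau$ has mass $6\log(1/\eta)$ on $[\eta^3,\eta^{-3}]$. Therefore $|\int\psi\,d(\mu-\mu_0)|\le C\eta\log^2(1/\eta)$, which completes the proof. ∎
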